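# Predicting {0, 1}-Functions with the Best Possible Confidence

Claude

*Autonomous unpublished manuscript*

The 1-inclusion graph strategy of Haussler, Littlestone, and Warmuth predicts any class of VC dimension $d$ with expected error at most $d/(t+1)$ after $t$ random examples. This number is the mean of a beta distribution, and we ask whether the tail of that distribution can be attained as well. We show that it can, to within a factor polynomial in $\varepsilon t$ at error level $\varepsilon$. The method is to put the examples in an order in which the strategy makes no late mistakes. A lower bound shows that no method does essentially better. As a consequence we determine the worst case sample complexity of PAC learning on countable domains to within a factor $1+o(1)$, for every $\varepsilon<1/2$ and every ratio of $\ln(1/\delta)$ to $d$. In particular, $(1/\varepsilon+1/2)\big(d+\sqrt{2d\ln(1/\delta)}+\ln(1/\delta)\big)$ examples always suffice.

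## 1. INTRODUCTION

Let $F$ be a class of $\{0,1\}$-valued functions of VC dimension $d$. A learner sees the values of an unknown $f\in F$ at $t$ points drawn independently from an unknown distribution. Its *error* is the probability, given these examples, that it mispredicts $f$ at one more random point. The error depends on the examples, so it is a random variable.

Haussler, Littlestone, and Warmuth [HLW94] found a strategy whose error has mean at most $d/(t+1)$. Their proof rests on one combinatorial property: in any sample, at most $d$ examples are mispredicted from the others. The constant in their bound is optimal [LLS01].

The number $d/(t+1)$ is the mean of a beta variable $B$ with parameters $d$ and $t+1-d$, whose tail is

$$\Pr\{B>\varepsilon\}=\Pr\{\mathrm{Bin}(t,\varepsilon)<d\}.$$

This law arises when a hypothesis is fixed by $d$ extreme examples and ignores the rest, as happens for the rectangles of [HLW94] and for convex programs [CG08]. The general 1-inclusion graph strategy has no such structure. Its error can have a tail essentially as heavy as Markov's inequality allows [ACSZ23a]. The known ways of obtaining an exponential tail for every class all lose constant factors in the number of examples.

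We ask whether the combinatorial property by itself is enough to recover the beta tail, with no loss in the exponent. We show that it is, and that this exponent is the best possible.

### Summary of Results

For $0<\varepsilon<1$ and real $x\ge d/\varepsilon$, put

$$\varphi(x)=d\ln\frac{d}{\varepsilon x}+(x-d)\ln\frac{x-d}{(1-\varepsilon)x}.$$

Thus $e^{-\varphi(t)}$ is the Chernoff bound for $\Pr\{\mathrm{Bin}(t,\varepsilon)\le d\}$.

In our main result (Theorem 2.1) we construct, for every class $F$ and every integer $1\le r\le t-d$, a randomized prediction strategy whose error $\mathbf{ER}$ satisfies

$$E\,(1-\mathbf{ER})^{-r}\le E\,(1-B)^{-r}.$$

For $t>d/\varepsilon$ and a suitable $r$, it follows that $\Pr\{\mathbf{ER}\ge\varepsilon\}\le e^{-\varphi(t)}$.

In Section 3 we give a class on which every algorithm has error above $\varepsilon$ with worst case probability at least $\Pr\{\mathrm{Bin}(t,\varepsilon)\le d-2\}$, for all $t$ and all $\varepsilon<1/2$. This also shows that, as $d\to\infty$, the optimal expected error is asymptotic to $\min(1/2,d/t)$, uniformly in $t$.

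In Section 4 we obtain the upper bound with an ordinary $\{0,1\}$-valued hypothesis, on any countable domain. For $d\ge2$, $\varepsilon<1/2$ and $t>d/\varepsilon$, the smallest failure probability that can be guaranteed for all classes of dimension $d$ then lies between

$$\frac{e^{-\varphi(t)}}{11(\varepsilon t)^2}\qquad\text{and}\qquad 5\sqrt{\varepsilon t}\;e^{-\varphi(t)}.$$

Hence the worst case sample complexity of PAC learning is asymptotic to the root of $\varphi(t)=\ln(1/\delta)$ whenever $d+\ln(1/\delta)\to\infty$ (Theorem 4.3).

### Overview of Methods Used in Main Result

Present a sample to the 1-inclusion graph strategy one example at a time. Call the order *clean* if the strategy makes no mistake after trial $s$. A clean order can be built backwards, by repeatedly removing an example that is predicted correctly from those that remain. At most $d$ choices are forbidden at each step. A randomly built clean order is therefore at most $\binom td/\binom sd$ times as likely as it would be under a uniform shuffle.

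For independent points, a long run without mistakes is exponentially unlikely unless the hypotheses used during the run have small average error. We predict with one of these hypotheses, chosen at random. The cost of the reordering and the gain from the run combine to give the Chernoff exponent.

To obtain a $\{0,1\}$-valued hypothesis we make this random choice separately for each point of the domain. The analysis then uses a new permutation bound (Theorem 4.1), in which arbitrarily many examples are left out at once.

### Relation to Other Work

The lower bound $\Omega((d+\ln(1/\delta))/\varepsilon)$ is from [BEHW89, EHKV89]. The problem of matching it was left open in [HLW94] and solved by Hanneke [H16]. Later algorithms of optimal order include [L23, ACSZ23b]; see [MQZ26] for a recent account. None of these results identifies the constants.

The closest earlier work is that of Aden-Ali, Cherapanamjeri, Shetty, and Zhivotovskiy [ACSZ23b]. They combine the 1-inclusion hypotheses of the prefixes of a sample, taken in the given order, and obtain error at most $9.64\,(d+\ln(2/\delta))/t$ for the majority vote. We take the use of prefix hypotheses from them. The martingale relating mistakes to errors goes back to Littlestone [L89]. Exposing a permutation from its end is the backwards analysis of Seidel [Sei91], which has been applied to mistake sequences in [V02, WHGS23, ACSZ23b]. What we add is the deliberate reordering, and a rounding that avoids the factor of two lost by a vote.

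Tail bounds of the form we obtain were known for algorithms with a *stable compression scheme* of size $d$ [CG08, BHMZ20]. For such algorithms, leave-many-out counts appear in [C93, GW01]. That route is closed for general classes, since stable schemes of size $O(d)$ need not exist [RNS26]. Even without stability, the best published compression bounds that we know of are about quadratic in $d$ [CGJ26].

Li, Long, and Srinivasan [LLS01] proved that $d/t$ is the optimal expected error when $t$ is large compared with $d$. At the other end of the learning curve, Helmbold and Warmuth [HW95] showed that $2d-\Omega(\sqrt{d\log d})$ examples suffice for weak learning, while the lower bound of [GKS95] is about $d$. Our lower bound shows that the former is the right value. It uses the property of polynomials behind Shamir's secret sharing scheme [Sha79].

*General Notation.* We denote the domain by $X$. The class $F$ is nonempty and has VC dimension at most $d$, where $d\ge1$. The target is $f\in F$ and the distribution on $X$ is $P$. A set or sequence of points given to a strategy always carries its labels under $f$. For $h:X\to[0,1]$ we write

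$$\mathrm{er}(h)=\int|h-f|\,dP.$$

When $X$ is uncountable we assume that the strategy $Q$ below is measurable. We write $\mathrm{Bin}(t,p)$ for a binomial variable, and we use the convention $0\cdot\infty=0$.

## 2. DEFINITIONS AND MAIN RESULTS FOR PREDICTION STRATEGIES

We first state the one result of [HLW94] that our upper bounds use. We then define the reordering and analyze it.

**DEFINITION.** Let $Q$ be a deterministic strategy that maps a finite labeled set $A$ and a point $x$ to a prediction $Q(A,x)$, and that returns the known label when $x\in A$. We say that $Q$ has *outdegree at most $d$* if, for every $f\in F$ and every finite $T\subseteq X$,

$$|\{x\in T:\ Q(T-\{x\},x)\ne f(x)\}|\le d. \tag{1}$$

The 1-inclusion graph of $F$ on $T$ has the restrictions of $F$ to $T$ as its nodes. Two nodes are joined if they differ at exactly one point. Theorem 2.2 of [HLW94] states that the edges can be directed so that every node has outdegree at most $d$. When two labelings are consistent with the examples, predict according to the head of the edge joining them. This gives a strategy satisfying (1).

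From now on $Q$ is any fixed strategy satisfying (1). We apply $Q$ to a sequence of examples by ignoring order and repetitions. A repeated point is always predicted correctly from the other positions. So in any sequence, at most $d$ positions are mispredicted from the others.

### Clean Permutations

**DEFINITION.** A sequence $(y_1,\dots,y_t)$ is *$s$-clean* if

$$Q(\{y_1,\dots,y_{i-1}\},y_i)=f(y_i)\qquad\text{for all } s<i\le t.$$

The learner can test this condition, since it involves only the labels of the sample.

**LEMMA 2.1.** *Let $d\le s\le t$. There is a randomized procedure that, given any $t$ examples of a target in $F$, returns a permutation making them $s$-clean. It calls $Q$ at most $t^2$ times, and it returns each particular permutation with probability at most*

$$\frac1{t!}\cdot\frac{\binom td}{\binom sd}.$$

*Proof.* Fill the places $i=t,t-1,\dots,s+1$ in that order. When place $i$ is to be filled, $i$ examples remain. At least $i-d\ge1$ of them are predicted correctly from the other remaining examples. Choose one of these uniformly and put it in place $i$. Finally, put the last $s$ examples in uniformly random order.

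The result is $s$-clean. Each permutation has probability at most

$$\frac1{s!}\prod_{i=s+1}^t\frac1{i-d}=\frac1{t!}\prod_{i=s+1}^t\frac i{i-d}=\frac1{t!}\cdot\frac{\binom td}{\binom sd}.\qquad∎$$

### The Reordered Strategy

**DEFINITION.** Let $d\le s<t$. The *reordered strategy* $Q_s$ predicts at $x$ from $t$ examples as follows. It uses Lemma 2.1 to put the examples in an $s$-clean order $(y_1,\dots,y_t)$. It then draws $i$ uniformly from $\{s,\dots,t-1\}$ and predicts $Q(\{y_1,\dots,y_i\},x)$.

For a sample $\bar x\in X^t$, let $\mathbf{ER}(\bar x)$ be the probability that $Q_s$ makes a mistake. This probability is over the point $x$, drawn from $P$, and over the random choices of the strategy.

**THEOREM 2.1.** *Let $d\le s<t$ and $r=t-s$. For every $f\in F$ and every distribution $P$,*

$$E_{P^t}\,(1-\mathbf{ER})^{-r}\ \le\ \frac{\binom td}{\binom sd}\ =\ E\,(1-B)^{-r},$$

*where $B$ has the beta distribution with parameters $d$ and $t+1-d$.*

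*Proof.* Put $L=\binom td/\binom sd$. Let $\bar x$ have distribution $P^t$, and let $\bar y$ be its reordering. Let $\chi$ be the indicator function of the $s$-clean sequences. For each fixed permutation $\sigma$, the permuted sequence $\bar x_\sigma$ also has distribution $P^t$. So Lemma 2.1 gives, for every function $G:X^t\to[0,\infty]$,

$$E\,G(\bar y)\le\frac L{t!}\sum_\sigma E\big[\chi(\bar x_\sigma)G(\bar x_\sigma)\big]=L\cdot E\big[\chi(\bar x)G(\bar x)\big]. \tag{2}$$

Let $q_i(\bar x)$ be the error of the hypothesis $Q(\{x_1,\dots,x_i\},\cdot)$, and take $G=\prod_{i=s}^{t-1}(1-q_i)^{-1}$. Then

$$\chi(\bar x)G(\bar x)=\prod_{i=s}^{t-1}\frac{\mathbf 1\{Q(\{x_1,\dots,x_i\},x_{i+1})=f(x_{i+1})\}}{1-q_i(\bar x)}.$$

Given $x_1,\dots,x_i$, the factor with index $i$ has expectation 1 if $q_i<1$ and expectation 0 otherwise. Integrating out $x_t,x_{t-1},\dots,x_{s+1}$ in turn gives $E[\chi G]\le1$. By (2), $E\,G(\bar y)\le L$.

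Let $\bar q$ be the average of $q_s(\bar y),\dots,q_{t-1}(\bar y)$. The inequality between the arithmetic and geometric means gives $(1-\bar q)^{-r}\le G(\bar y)$. Also $\mathbf{ER}(\bar x)=E[\bar q\mid\bar x]$, and $(1-q)^{-r}$ is convex in $q$. By Jensen's inequality,

$$E(1-\mathbf{ER})^{-r}\le E(1-\bar q)^{-r}\le L.$$

Finally, the beta integral gives

$$E(1-B)^{-r}=\frac{(s-d)!\;t!}{s!\;(t-d)!}=L.\qquad∎$$

To turn this into a tail bound we need some elementary facts about $\varphi$.

**LEMMA 2.2.** (i) *We have $\varphi(d/\varepsilon)=0$ and*

$$\varphi'(x)=\ln\frac{1-d/x}{1-\varepsilon}.$$

*On $[d/\varepsilon,\infty)$ this derivative is increasing, and*

$$0\le\varepsilon-d/x\le\varphi'(x)\le\ln\frac1{1-\varepsilon}.$$

(ii) *If $\ell>0$ and $\lambda=d+\sqrt{2d\ell}+\ell$, then*

$$\varphi(\lambda/\varepsilon)\ge\lambda-d-d\ln(\lambda/d)\ge\ell.$$

*Proof.* The formula for $\varphi'$ follows by differentiation. The bounds follow on writing $\varphi'(x)=\int_{d/x}^{\varepsilon}dy/(1-y)$.

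Integrating the lower bound on $\varphi'$ gives the first inequality of (ii). For the second, put $a=\sqrt{2\ell/d}$. Then $\lambda/d=1+a+a^2/2\le e^a$, so

$$\lambda-d-d\ln(\lambda/d)\ge da^2/2=\ell.\qquad∎$$

**COROLLARY 2.1.** *Let $0<\varepsilon<1$, $t>d/\varepsilon$ and $s=\lfloor d/\varepsilon\rfloor$. For every $f\in F$ and every $P$, the error of $Q_s$ satisfies*

$$\Pr\{\mathbf{ER}\ge\varepsilon\}\le e^{-\varphi(t)}.$$

*This is at most $\delta$ as soon as $\varepsilon t\ge d+\sqrt{2d\ln(1/\delta)}+\ln(1/\delta)$.*

*Proof.* By Theorem 2.1 and Markov's inequality, the probability is at most

$$(1-\varepsilon)^{t-s}\prod_{i=s+1}^t\frac i{i-d}=\exp\Big(-\sum_{i=s+1}^t\varphi'(i)\Big).$$

Since $\varphi'$ is nonnegative and increasing, the sum is at least $\int_{d/\varepsilon}^t\varphi'(x)\,dx=\varphi(t)$. The last assertion follows from Lemma 2.2(ii). ∎

**EXAMPLE 2.1.** Let $F$ be intersection closed. Let $Q$ be the closure algorithm, which predicts with the smallest concept containing the positive examples. It satisfies (1) by Lemma 2.3 of [HLW94]. Removing a correctly predicted example does not change its hypothesis, so $Q_s$ is the closure algorithm itself.

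In particular, take the initial segments of $[0,1]$, with the uniform distribution and the target that is identically 1. The error is the distance from the largest example to 1. It has the beta distribution with parameters 1 and $t$, so Theorem 2.1 holds with equality.

## 3. LOWER BOUNDS

We next show that the exponent $\varphi(t)$ cannot be improved. A single class serves for all $t$ and $\varepsilon$.

**DEFINITION.** Let $X$ be the disjoint union of the planes $\mathbf F_q^2$ over all primes $q>d$. For a polynomial $g$ over $\mathbf F_q$ of degree less than $d$, let $f_g$ be 1 on the graph $\{(a,g(a)):a\in\mathbf F_q\}$ and 0 on the rest of $X$. Let $F_d$ be the class of all these functions.

Any $d$ positive points determine $g$. On a set of $d+1$ points, therefore, the labeling with no zero and a labeling with exactly one zero cannot both occur. So $F_d$ has VC dimension at most $d$.

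**THEOREM 3.1.** *Let $0<\varepsilon<1/2$. Consider any randomized algorithm that maps $t$ examples to a hypothesis $h:X\to[0,1]$. Then*

$$\sup_{f\in F_d,\ P}\Pr\{\mathrm{er}(h)>\varepsilon\}\ \ge\ \Pr\{\mathrm{Bin}(t,\varepsilon)\le d-2\}+\frac{1-2\varepsilon}{1-\varepsilon}\Pr\{\mathrm{Bin}(t,\varepsilon)=d-1\}.$$

*Proof.* Fix $p$ with $\varepsilon<p<1/2$ and a large prime $q$. Choose $g$ uniformly among the polynomials of degree less than $d$ over $\mathbf F_q$, and let the target be $f_g$. Draw each point as follows. With probability $p$ it is *planted*, that is, uniform on the graph of $g$. Otherwise it is uniform on $\mathbf F_q^2$.

Modify the experiment by showing the label 0 on every point that is not planted. This changes the input with probability at most $t/q$.

In the modified experiment, condition on the examples, on which of them are planted, and on the random choices of the algorithm. This fixes $h$. If $k$ examples are planted, then $g$ is uniform among the polynomials with prescribed values at no more than $k$ arguments. Its values at the other arguments are uniform if $k\le d-1$. They are also pairwise independent if $k\le d-2$.

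Let $\mu$ be the average of $h$ over $\mathbf F_q^2$, and let

$$Y=\frac1q\sum_{a\in\mathbf F_q}h(a,g(a)).$$

The graph occupies a fraction $1/q$ of the plane, so

$$\mathrm{er}(h)\ge p(1-Y)+(1-p)\mu-1/q. \tag{3}$$

For $k\le d-1$ we have $EY\le\mu+d/q$.

*Case 1.* $k\le d-2$. Then $Y$ has variance at most $1/q$. By Chebyshev's inequality, $Y\le\mu+d/q+q^{-1/4}$ with probability at least $1-q^{-1/2}$. On this event (3) gives

$$\mathrm{er}(h)\ge p+(1-2p)\mu-(d+1)/q-q^{-1/4}.$$

This exceeds $\varepsilon$ for all large $q$, whatever the value of $\mu$.

*Case 2.* $k=d-1$. By (3), the event $\mathrm{er}(h)\le\varepsilon$ requires

$$pY\ge(1-p)\mu+p-\varepsilon-1/q.$$

By Markov's inequality its probability is at most

$$\frac{p\mu+pd/q}{(1-p)\mu+p-\varepsilon-1/q}\le\frac p{1-p},$$

where the last inequality holds once $(d+1)/q\le p-\varepsilon$.

The number $k$ is distributed as $\mathrm{Bin}(t,p)$. The supremum in the theorem is at least the average over $g$. Letting $q\to\infty$ gives the stated bound with $p$ in place of $\varepsilon$ on the right side. Now let $p$ decrease to $\varepsilon$. ∎

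The following standard fact lets us compare binomial probabilities with their Chernoff bounds.

**LEMMA 3.1.** *An integer-valued random variable with variance $v$ takes some value with probability at least $(1+12v)^{-1/2}$.*

*Proof.* Let $M$ be the largest point probability. Add an independent variable uniform on $(-1/2,1/2)$. The sum $Z$ has variance $v+1/12$ and density at most $M$. Hence $\Pr\{|Z-EZ|>y\}\ge1-2My$, and

$$v+\frac1{12}\ge\int_0^{1/(2M)}2y(1-2My)\,dy=\frac1{12M^2}.\qquad∎$$

**COROLLARY 3.1.** *If $d\ge2$, $\varepsilon<1/2$ and $t>d/\varepsilon$, then the supremum in Theorem 3.1 is at least*

$$\frac{e^{-\varphi(t)}}{11(\varepsilon t)^2}.$$

*Proof.* The variable $\mathrm{Bin}(t,d/t)$ has mode $d$ and variance at most $d$. By Lemma 3.1,

$$\Pr\{\mathrm{Bin}(t,\varepsilon)=d\}=e^{-\varphi(t)}\Pr\{\mathrm{Bin}(t,d/t)=d\}\ge\frac{e^{-\varphi(t)}}{\sqrt{13d}}.$$

Moreover,

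$$\frac{\Pr\{\mathrm{Bin}(t,\varepsilon)=d-2\}}{\Pr\{\mathrm{Bin}(t,\varepsilon)=d\}}=\frac{d(d-1)(1-\varepsilon)^2}{(t-d+1)(t-d+2)\,\varepsilon^2}\ge\frac{d^2}{8(\varepsilon t)^2}.$$

For $d\ge2$ we have $d^{3/2}/(8\sqrt{13})>1/11$. ∎

Theorem 3.1 also determines the expected error along the whole learning curve. As in [HLW94], let $\hat{\mathbf M}(t+1)$ be the worst case probability that a strategy errs after $t$ examples.

**COROLLARY 3.2.** *For every randomized prediction strategy for $F_d$, the following hold.*

(i) *Uniformly in $t\ge1$,*

$$\hat{\mathbf M}(t+1)\ge\big(1-O(d^{-1/3})\big)\min(1/2,\,d/t).$$

(ii) *For $1\le t\le2d-2$,*

$$\hat{\mathbf M}(t+1)\ge\frac12-\frac12\exp\Big(-\frac{(2d-2-t)^2}{2t}\Big).$$

*Proof.* Apply Theorem 3.1 with $h(x)$ equal to the probability that the strategy predicts 1 at $x$. This gives

$$\hat{\mathbf M}(t+1)\ge\varepsilon\Pr\{\mathrm{Bin}(t,\varepsilon)\le d-2\}\qquad\text{for every }\varepsilon<1/2.$$

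For (i), take $\varepsilon=(1-d^{-1/3})\min(1/2,d/t)$. The binomial variable has mean at most $d-d^{2/3}$ and variance at most $d$. By Chebyshev's inequality it exceeds $d-2$ with probability $O(d^{-1/3})$.

For (ii), let $\varepsilon$ increase to $1/2$ and apply Hoeffding's inequality. ∎

Part (i) is matched by the better of a fair coin and the strategy $Q$. By part (ii), an advantage over the coin that is inverse polynomial in $d$ requires $2d-O(\sqrt{d\log d})$ examples.

## 4. PAC LEARNING ALGORITHM DERIVED FROM THE REORDERED STRATEGY

A PAC algorithm must output a function $h:X\to\{0,1\}$. Taking the more likely prediction of $Q_s$ at each point gives such a function, but it may double the error. In this section we avoid that loss. We assume that $X$ is finite or countable.

### Leaving Out Many Examples

Fix $0<\rho<1$. It is convenient to describe an order by arrival times. Ties have probability zero and are ignored.

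**DEFINITION.** A *schedule* for a finite set $A$ is a vector $z\in[0,1]^A$. Put

$$A_z(u)=\{y\in A:z_y<u\}.$$

The schedule is *clean* if $Q(A_z(z_y),y)=f(y)$ for every $y\in A$ with $z_y>1-\rho$.

**LEMMA 4.1.** *Given a finite labeled set $A$, one can draw a clean schedule from a distribution whose density on $[0,1]^A$ is at most $(1-\rho)^{-d}$. This takes at most $|A|^2$ calls to $Q$.*

*Proof.* Let $n=|A|$. If $n\le d$, draw $z$ uniformly from $[0,1-\rho]^A$.

Suppose that $n>d$. A uniform schedule can be generated in three steps.

1. Draw the number $s$ of times that are at most $1-\rho$, distributed as $\mathrm{Bin}(n,1-\rho)$.
2. Draw a uniform order of $A$.
3. Draw $s$ uniform times in $[0,1-\rho]$ and $n-s$ uniform times in $(1-\rho,1]$. Sort them and assign them in that order.

We change the first two steps. In the first, draw $s$ as $d+\mathrm{Bin}(n-d,1-\rho)$. Since $\binom ns\binom sd=\binom nd\binom{n-d}{s-d}$, this multiplies the probability of $s$ by

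$$(1-\rho)^{-d}\,\frac{\binom sd}{\binom nd}.$$

In the second, use Lemma 2.1 to draw an $s$-clean order. This multiplies the probability of each order by at most $\binom nd/\binom sd$.

The resulting schedule is clean, and its density is at most the product of the two factors. ∎

**PROCEDURE** $ROUND(\rho)$.

*Input:* a sample, whose set of distinct points is $A$.

*Method:* Draw a clean schedule $z$ for $A$ by Lemma 4.1. For each $x\in X-A$, independently draw $u_x$ uniformly from $(1-\rho,1]$.

*Output:* the hypothesis $h_A$ that agrees with the sample on $A$ and satisfies $h_A(x)=Q(A_z(u_x),x)$ elsewhere.

The time $u_x$ need not be drawn until $h_A$ is first evaluated at $x$. The next theorem is the analogue of (1) in which any number of examples may be left out.

**THEOREM 4.1.** *For every $f\in F$ and every finite $T\subseteq X$,*

$$\sum_{R\subseteq T}\rho^{|R|}\,\Pr\{h_{T-R}\text{ is wrong at every point of }R\}\le(1-\rho)^{-d}.$$

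*Proof.* Given any schedule $z\in[0,1]^T$, go through the points of $T$ in order of time. Keep a point if its time is at most $1-\rho$, or if $Q$ predicts it correctly from the points kept so far. Otherwise discard it. Let $V_R$ be the volume of the set of schedules for which the set of discarded points is $R$. Then

$$\sum_{R\subseteq T}V_R=1.$$

Fix $R$ and put $A=T-R$. By induction along the order of the times, the discarded set equals $R$ exactly when both of the following hold.

(a) The restriction of $z$ to $A$ is a clean schedule for $A$.

(b) Every $x\in R$ has $z_x>1-\rho$ and $Q(A_z(z_x),x)\ne f(x)$.

For a schedule $z$ of $A$ and a point $x\in R$, let $p_x(z)$ be the probability that $Q(A_z(u),x)\ne f(x)$ when $u$ is uniform on $(1-\rho,1]$. Integrating first over the times of the points of $R$, we get

$$V_R=\rho^{|R|}\int_{\text{clean }z\in[0,1]^A}\ \prod_{x\in R}p_x(z)\,dz.$$

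The probability that $h_A$ is wrong on all of $R$ is the integral of the same product against the density of Lemma 4.1. That density vanishes off the clean schedules and is at most $(1-\rho)^{-d}$. So the term of the sum indexed by $R$ is at most $(1-\rho)^{-d}V_R$. Summing over $R$ completes the proof. ∎

**EXAMPLE 4.1.** Take the class of unions of $d$ initial segments from [HLW94, Section 3], and let $Q$ be the closure algorithm. Then $h_A$ is the closure hypothesis of $A$. Let $T$ consist of $n$ positive points in the interior of each segment. A set $R$ is entirely mispredicted exactly when it consists of some number of the largest points of each segment. The sum in Theorem 4.1 is then $(1+\rho+\dots+\rho^n)^d$, which tends to $(1-\rho)^{-d}$.

We pass from fixed sets to random samples by the permutation argument of [HLW94]. Let $e_n$ be the error of the output of $ROUND(\rho)$ on $n$ independent examples.

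**LEMMA 4.2.** *For every $f\in F$, every $P$ and every $N\ge0$,*

$$\sum_{j=0}^N\binom Nj\rho^j\,E\big[e_{N-j}^{\,j}\big]\le(1-\rho)^{-d}.$$

*Proof.* Draw $x_1,\dots,x_N$ independently, and let $T$ be the set of distinct points drawn. For $J\subseteq\{1,\dots,N\}$, run the procedure on the positions outside $J$. Let $w_J$ be the probability, given the draws, that its output is wrong at every position in $J$. By independence,

$$E\,w_J=E\big[e_{N-j}^{\,j}\big]\qquad\text{when }|J|=j.$$

Let $R(J)=\{x_i:i\in J\}$. The output always agrees with its sample. So $w_J>0$ only if no point of $R(J)$ occurs at a position outside $J$. For such $J$, the set of sample points is $T-R(J)$, and $J$ is determined by $R(J)$. Also $\rho^{|J|}\le\rho^{|R(J)|}$. Theorem 4.1 therefore gives

$$\sum_J\rho^{|J|}w_J\le(1-\rho)^{-d}.$$

Take expectations. ∎

### The Sample Complexity

**THEOREM 4.2.** *Let $F$ have VC dimension at most $d$, and let $0<\varepsilon,\delta<1$.*

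(i) *For every $t>d/\varepsilon$ there is an algorithm that outputs, from $t$ examples, a $\{0,1\}$-valued hypothesis $h$ such that, for all $f\in F$ and all $P$,*

$$\Pr\{\mathrm{er}(h)>\varepsilon\}\le5\sqrt{\varepsilon t}\;e^{-\varphi(t)}.$$

(ii) *There is such an algorithm with $\Pr\{\mathrm{er}(h)>\varepsilon\}\le\delta$ whenever*

$$t\ge\Big(\frac1\varepsilon+\frac12\Big)\Big(d+\sqrt{2d\ln\frac1\delta}+\ln\frac1\delta\Big).$$

*Proof.* (i) Run $ROUND(\rho)$ with

$$\rho=\frac{\varepsilon t-d}{\varepsilon(t-d)}\in(0,1),$$

and put $u=\rho\varepsilon$. For any $j\ge0$, apply Lemma 4.2 with $N=t+j$ and keep only the term with index $j$. This gives

$$\binom{t+j}ju^j\,\Pr\{e_t>\varepsilon\}\le(1-\rho)^{-d}. \tag{4}$$

The numbers $\binom{t+j}ju^j(1-u)^{t+1}$, for $j\ge0$, form a negative binomial distribution with variance $(t+1)u/(1-u)^2$. By Lemma 3.1, some $j$ satisfies

$$\binom{t+j}ju^j(1-u)^t\ge\frac1{\sqrt{(1-u)^2+12(t+1)u}}\ge\frac1{5\sqrt{\varepsilon t}}.$$

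Here we used $u\le\varepsilon$ and $\varepsilon t>1$. With this $j$, inequality (4) yields

$$\Pr\{e_t>\varepsilon\}\le5\sqrt{\varepsilon t}\,(1-u)^t(1-\rho)^{-d}.$$

Our choice of $\rho$ gives

$$1-u=\frac{(1-\varepsilon)t}{t-d},\qquad 1-\rho=(1-u)\frac d{\varepsilon t}.$$

Hence $(1-u)^t(1-\rho)^{-d}=e^{-\varphi(t)}$.

(ii) Put $\ell=\ln(1/\delta)$, $\lambda=d+\sqrt{2d\ell}+\ell$, $\rho=1-d/\lambda$ and $u=\rho\varepsilon$. Delete each of the $t$ examples independently with probability $u/(1+u)$, and run $ROUND(\rho)$ on the rest. By Lemma 4.2 with $N=t$, the failure probability is

$$(1+u)^{-t}\sum_{j=0}^t\binom tju^j\Pr\{e_{t-j}>\varepsilon\}\le(1+u)^{-t}(1-\rho)^{-d}.$$

We have $\ln(1+u)\ge u/(1+u/2)\ge u/(1+\varepsilon/2)$. So the assumption on $t$ gives $t\ln(1+u)\ge\rho\lambda=\lambda-d$. The failure probability is therefore at most $e^{-(\lambda-d)}(\lambda/d)^d$. By Lemma 2.2(ii) this is at most $\delta$. ∎

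**DEFINITION.** Let $m(d,\varepsilon,\delta)$ be the least $t$ with the following property. Every class of VC dimension at most $d$ on a countable domain has a randomized algorithm that, from $t$ examples, outputs a $\{0,1\}$-valued hypothesis of error at most $\varepsilon$ with probability at least $1-\delta$, for all targets and distributions.

**THEOREM 4.3.** *Let $d\ge2$, $0<\varepsilon<1/2$ and $0<\delta\le1/2$. Let $t^*>d/\varepsilon$ be the root of $\varphi(t^*)=\ln(1/\delta)$, and put $K=d+\ln(1/\delta)$. As $K\to\infty$,*

$$m(d,\varepsilon,\delta)=\Big(1+O\Big(\sqrt{\tfrac{\ln K}K}\Big)\Big)\,t^*,$$

*with an absolute implied constant.*

*Proof.* Put $\ell=\ln(1/\delta)$. We have $\varepsilon t^*\ge d$. Since $\varphi'\le2\varepsilon$, we also have $\varepsilon t^*\ge\ell/2$. Together with Lemma 2.2(ii), this gives

$$K/3\le\varepsilon t^*\le2K.$$

Let $\eta=\sqrt{72(\ln K)/K}$, and take $K$ large, so that in particular $\eta\le1$. For $x\ge d/\varepsilon$, Lemma 2.2(i) gives

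$$\varphi((1+\eta)x)-\varphi(x)\ge\varepsilon x\big(\eta-\ln(1+\eta)\big)\ge\varepsilon x\eta^2/4. \tag{5}$$

For the upper bound take $t=\lceil(1+\eta)t^*\rceil$. By (5), $\varphi(t)\ge\ell+6\ln K$. Theorem 4.2(i) bounds the failure probability by

$$5\sqrt{4K+1}\,K^{-6}\delta\le\delta.$$

For the lower bound put $x=t^*/(1+\eta)$, so that $\varepsilon x\ge K/6$.

*Case 1.* $x\ge d/\varepsilon+1$. Take $t=\lfloor x\rfloor>d/\varepsilon$. By (5), $\varphi(t)\le\ell-3\ln K$. By Corollary 3.1, every algorithm for $F_d$ has worst case failure probability at least $K^3\delta/(44K^2)>\delta$.

*Case 2.* $x<d/\varepsilon+1$. Then $d>K/6-1/2$, so $\eta d$ and $\eta^2d$ both tend to infinity. Take $t=\lfloor x/(1+\eta)\rfloor$. For large $K$,

$$\varepsilon t\le\frac{d+1/2}{1+\eta}\le d-1-\frac{\eta d}4.$$

By Chebyshev's inequality,

$$\Pr\{\mathrm{Bin}(t,\varepsilon)\ge d-1\}\le\frac{16}{\eta^2d}<\frac12.$$

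By Theorem 3.1, the worst case failure probability exceeds $1/2\ge\delta$.

An algorithm may ignore examples, so fewer than $t$ examples do not suffice either. In both cases $m(d,\varepsilon,\delta)\ge t^*/(1+\eta)^2$. ∎

The root $t^*$ has a simple form in three regimes.

- If $\ln(1/\delta)=o(d)$, then $t^*\sim d/\varepsilon$, for every $\varepsilon<1/2$.
- If $d=o(\ln(1/\delta))$, then $t^*\sim\ln(1/\delta)\big/\ln\frac1{1-\varepsilon}$.
- If $\varepsilon\to0$ and $\ln(1/\delta)=cd$ for a fixed $c>0$, then $t^*\sim ad/\varepsilon$, where $a>1$ solves $a-1-\ln a=c$.

## 5. CONCLUSION AND OPEN PROBLEMS

The outdegree bound for the 1-inclusion graph was known to give the optimal expected error. After a reordering of the sample it also gives the optimal exponent for the failure probability, and with it the leading constants in the sample complexity of PAC learning. Our upper bounds use only property (1). They therefore apply to any strategy with a leave-one-out bound of this kind, and they add only a quadratic number of calls to that strategy.

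We have not determined the optimal failure probability exactly. Our bounds differ by a factor polynomial in $\varepsilon t$. For fixed $\delta$ this leaves open the coefficient of $\sqrt d/\varepsilon$ in the sample complexity.

Our strategies are tuned to one point of the tail, through the parameter $s$ or $\rho$. The closure algorithm needs no tuning. Is there, for every class, a single strategy that attains the exponent $\varphi(t)$ for all $\varepsilon$ at once?

Finally, the procedure of Section 4 makes an independent random choice at each point, which is why it needs a countable domain. On $\mathbf R^n$ we obtain the optimal exponent only for randomized predictions. We do not know whether a deterministic algorithm with Borel hypotheses can always attain it.

## REFERENCES

[ACSZ23a] ADEN-ALI, I., CHERAPANAMJERI, Y., SHETTY, A., AND ZHIVOTOVSKIY, N. (2023), The one-inclusion graph algorithm is not always optimal, *in* "Proceedings, 36th Conference on Learning Theory," pp. 72–88.

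[ACSZ23b] ADEN-ALI, I., CHERAPANAMJERI, Y., SHETTY, A., AND ZHIVOTOVSKIY, N. (2023), Optimal PAC bounds without uniform convergence, *in* "Proceedings, 64th IEEE Symposium on Foundations of Computer Science."

[BEHW89] BLUMER, A., EHRENFEUCHT, A., HAUSSLER, D., AND WARMUTH, M. K. (1989), Learnability and the Vapnik–Chervonenkis dimension, *J. Assoc. Comput. Mach.* **36**, 929–965.

[BHMZ20] BOUSQUET, O., HANNEKE, S., MORAN, S., AND ZHIVOTOVSKIY, N. (2020), Proper learning, Helly number, and an optimal SVM bound, *in* "Proceedings, 33rd Conference on Learning Theory."

[CGJ26] CAI, Y., GUPTA, V., JIANG, Y., LIAW, C., MEHTA, A., MORAN, S., VELEGKAS, G., WANG, D., AND WARMUTH, M. K. (2026), Near-quadratic sample compression for all VC classes, arXiv:2611.25011.

[CG08] CAMPI, M. C., AND GARATTI, S. (2008), The exact feasibility of randomized solutions of uncertain convex programs, *SIAM J. Optim.* **19**, 1211–1230.

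[C93] CLARKSON, K. L. (1993), A bound on local minima of arrangements that implies the upper bound theorem, *Discrete Comput. Geom.* **10**, 427–433.

[EHKV89] EHRENFEUCHT, A., HAUSSLER, D., KEARNS, M., AND VALIANT, L. (1989), A general lower bound on the number of examples needed for learning, *Inform. and Comput.* **82**, 247–261.

[GW01] GÄRTNER, B., AND WELZL, E. (2001), A simple sampling lemma: Analysis and applications in geometric optimization, *Discrete Comput. Geom.* **25**, 569–590.

[GKS95] GOLDMAN, S. A., KEARNS, M. J., AND SCHAPIRE, R. E. (1995), On the sample complexity of weakly learning, *Inform. and Comput.* **117**, 276–287.

[H16] HANNEKE, S. (2016), The optimal sample complexity of PAC learning, *J. Mach. Learn. Res.* **17**, No. 38, 1–15.

[HLW94] HAUSSLER, D., LITTLESTONE, N., AND WARMUTH, M. K. (1994), Predicting $\{0,1\}$-functions on randomly drawn points, *Inform. and Comput.* **115**, 248–292.

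[HW95] HELMBOLD, D. P., AND WARMUTH, M. K. (1995), On weak learning, *J. Comput. System Sci.* **50**, 551–573.

[L23] LARSEN, K. G. (2023), Bagging is an optimal PAC learner, *in* "Proceedings, 36th Conference on Learning Theory."

[LLS01] LI, Y., LONG, P. M., AND SRINIVASAN, A. (2001), The one-inclusion graph algorithm is near-optimal for the prediction model of learning, *IEEE Trans. Inform. Theory* **47**, 1257–1261.

[L89] LITTLESTONE, N. (1989), From on-line to batch learning, *in* "Proceedings, 2nd Workshop on Computational Learning Theory," pp. 269–284.

[MQZ26] MATHIASEN, M. E., QIAN, J., AND ZHIVOTOVSKIY, N. (2026), An optimal agnostic PAC algorithm, arXiv:2608.06363.

[RNS26] Refuting the RTD, NCTD, and stable sample compression conjectures (2026), arXiv:2612.23478.

[Sei91] SEIDEL, R. (1991), Small-dimensional linear programming and convex hulls made easy, *Discrete Comput. Geom.* **6**, 423–434.

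[Sha79] SHAMIR, A. (1979), How to share a secret, *Comm. ACM* **22**, 612–613.

[V02] VOVK, V. (2002), On-line confidence machines are well-calibrated, *in* "Proceedings, 43rd IEEE Symposium on Foundations of Computer Science," pp. 187–196.

[WHGS23] WU, C., HEIDARI, M., GRAMA, A., AND SZPANKOWSKI, W. (2023), Expected worst case regret via stochastic sequential covering, *Trans. Mach. Learn. Res.*
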